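# Context-specific models with closed-form likelihood inference are systems of independent mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which context-specific independence models for discrete data have a rational maximum likelihood estimator (MLE). The classification covers every model that contains the product distributions. Such a model has a rational MLE if and only if it is generated by independent categorical mechanisms whose constraints always have exactly one solution. These are also exactly the models that admit a prior of full support with a rational posterior mean.

We give a criterion for the mechanisms to admit a causal ordering. It shows that the MLE is a monomial in marginal counts precisely for CStrees whose variable ordering may depend on the context. In general no ordering need exist: every consistent system of mechanisms occurs inside a context-specific independence model with rational MLE, and one such model on five binary variables is not a staged tree model. The classification extends to interventional models.

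## 1. Introduction

In this paper we classify the context-specific models whose likelihood can be maximized by a rational formula.

**1.1. Systems of mechanisms.** Score-based causal discovery relies on model families whose scores have a closed form. Directed acyclic graph (DAG) models have this property. So do their context-specific extensions by labeled DAGs [Pensar et al., 2015], staged trees [Smith and Anderson, 2008] and CStrees [Duarte and Solus, 2021]. For a CStree, the MLE is a product of ratios of marginal counts [Duarte and Solus, 2021, Proposition 3.7].

Each of these families is built from a causal ordering, and the formula follows from the construction. We ask the converse question. If an arbitrary collection of context-specific conditional independence (CSI) relations defines a model with a rational MLE, must the model have a causal structure, and of what kind?

Huh [2014] and Duarte et al. [2021], building on Kapranov [1991], showed that rational MLEs correspond to Horn pairs. These are the solutions of an identity between rational functions, and they include models with no evident generative description [Duarte et al., 2021, Example 4]. Structural results are known for undirected graphical models [Geiger et al., 2006], two-way quasi-independence models [Coons and Sullivant, 2021] and one-dimensional models [Améndola et al., 2025]. For context-specific models, the results we know of give sufficient conditions only [Duarte et al., 2021, Duarte and Solus, 2021, Alexandr et al., 2022].

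Theorem 3.1 gives a necessary and sufficient condition. Its only hypothesis is that the model contains all product distributions, which holds for every collection of CSI relations. It states that a rational MLE exists exactly when the outcome is the unique solution of constraints imposed by independent random mechanisms, each with a freely varying distribution.

**1.2. Causal orderings and interventions.** Theorem 3.1 does not put the mechanisms in an order. Theorem 4.1 decides from the MLE whether they can be arranged in a tree. This yields a converse to the formula of Duarte and Solus: a monomial in marginal counts always comes from a CStree with a context-dependent ordering (Corollary 4.2).

Theorem 4.4 shows that systems with no ordering also arise from CSI relations. Thus closed-form inference forces independent mechanisms but does not force acyclicity. Section 5 treats interventional models. All proofs are collected in Appendix A.

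## 2. Preliminaries

Let $X_1,\dots,X_p$ have state spaces $[d_i]$ with $d_i\ge2$, and put $\mathcal R=\prod_i[d_i]$. An *event* is a nonempty subset $S\subseteq\mathcal R$. We write $1_S$ for its indicator vector and $u(S)=\sum_{x\in S}u_x$. The diagonal matrix with diagonal $u$ is $D_u$.

A *model* is a nonempty, relatively closed subset $\mathcal M$ of the open probability simplex on $\mathcal R$. We say that $\mathcal M$ *extends independence* if it contains every positive product distribution $q=q_1\otimes\cdots\otimes q_p$.

**2.1. CSI models and staged trees.** A *context* is an event of the form $\{X_C=x_C\}$, where $C\subseteq[p]$ may be empty. For a context $S$ and a table $u$, we call $u(S)$ a *marginal count*. Given a set $\mathcal J$ of relations
$$X_A\perp\!\!\!\perp X_B\mid X_D,\ X_C=x_C,$$
the *CSI model* $\mathcal M(\mathcal J)$ consists of the positive distributions that satisfy them all. It extends independence.

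A *staged tree* on $\mathcal R$ is a rooted tree with leaf set $\mathcal R$ and labeled edges. Each inner vertex has at least two outgoing edges, with distinct labels. The label sets of two inner vertices are equal or disjoint, and vertices with equal label sets form a *stage*. The model of the tree assigns a positive probability vector to the labels of each stage and multiplies along paths.

A *CStree* is a staged tree that reveals the variables one at a time in a fixed order. Each of its stages consists of the vertices of one level that agree with some context, and its labels correspond to the values of the next variable.

**2.2. Rational maximum likelihood estimators.** A model has a *rational MLE* if there is a rational map $\varphi$ such that $\varphi(u)$ maximizes $\langle u,\log f\rangle$ over $f\in\mathcal M$ for a dense set of $u\in\mathbb R^{\mathcal R}_{>0}$. The next lemma is due to Huh [2014] and Duarte et al. [2021]. We include a proof for this form of the definition.

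**Lemma 2.1.** *If $\mathcal M$ has a rational MLE $\varphi$, then*
$$\varphi_x(u)=\lambda_x\prod_{j=1}^m\langle h_j,u\rangle^{h_j(x)}$$
*for constants $\lambda_x$ and nonzero, pairwise non-proportional vectors $h_j\in\mathbb Z^{\mathcal R}$ with $\sum_jh_j=0$. No form $\langle h_j,u\rangle$ vanishes at a positive $u$. For every positive $u$, the point $\varphi(u)$ is the unique maximizer. Moreover $\varphi(f)=f$ for all $f\in\mathcal M$.*

The Jacobian of $\log\varphi$ is the symmetric matrix
$$H(u)=\sum_j\frac{h_jh_j^{T}}{\langle h_j,u\rangle}.$$
Differentiating $\varphi\circ\varphi=\varphi$ gives
$$H(f)\,D_f\,H(f)=H(f)\qquad\text{for all }f\in\mathcal M.\tag{1}$$

## 3. Systems of mechanisms

**3.1. Definition and examples.** A stage of a CStree makes a random choice whenever a certain event occurs. We keep this feature and discard the tree.

**Definition 3.1.** A *mechanism* on a finite set $\Omega$ is a pair $\sigma=(E_\sigma,\mathcal P_\sigma)$. Here $E_\sigma\subseteq\Omega$ is its *trigger*, and $\mathcal P_\sigma$ is a partition of $E_\sigma$ into at least two nonempty *cells*. A *system* $\mathcal S$ is a finite family of mechanisms.

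A *choice* $z$ selects a cell $z_\sigma\in\mathcal P_\sigma$ for every $\sigma$. An outcome $x$ *solves* $z$ if
$$x\in E_\sigma\ \Longrightarrow\ x\in z_\sigma\qquad\text{for all }\sigma\in\mathcal S.$$
The system is *consistent* if every choice has exactly one solution. It is *reduced* if no trigger is also a cell.

Consistency is an analogue of the logical consistency of deterministic processes in [Baumeler and Wolf, 2016].

Let $\Theta$ be the product of the open probability simplices on the sets $\mathcal P_\sigma$. Write $F_\sigma(x)$ for the cell containing $x\in E_\sigma$, and put
$$\Psi_x(\theta)=\prod_{\sigma:\,x\in E_\sigma}\theta_\sigma(F_\sigma(x)).$$
This is the probability that $x$ solves $z$ when the $z_\sigma$ are drawn independently from the $\theta_\sigma$. Hence $\mathcal S$ is consistent if and only if $\sum_x\Psi_x\equiv1$. In that case we define $\mathcal M(\mathcal S)=\Psi(\Theta)$.

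Let $\delta_S$ be the function on events that equals $1$ at $S$ and $0$ elsewhere. We set
$$a_\sigma=\sum_{F\in\mathcal P_\sigma}\delta_F-\delta_{E_\sigma},\qquad a_{\mathcal S}=\sum_{\sigma\in\mathcal S}a_\sigma.$$

**Example 3.1.** Consider a staged tree in which no path meets a stage twice, such as a CStree. Each stage defines a mechanism. Its trigger is the set of leaves whose paths meet the stage, and its cells group these leaves by the label used. The system is consistent, because the only solution of a choice is found by following the chosen labels from the root. Its model is the model of the tree.

**Example 3.2.** The choices solved by a given outcome form a context in the product $\prod_\sigma\mathcal P_\sigma$. Consistency says that these contexts partition the product. Conversely, a partition $\mathcal Q$ of a product into contexts defines a consistent system on the set $\mathcal Q$, with one mechanism for each coordinate that some member fixes. The well-known partition
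$$\mathcal Q_0=\{000,\ 111,\ {*}01,\ 1{*}0,\ 01{*}\}$$
of $\{0,1\}^3$ gives three mechanisms on five outcomes. None of them is triggered by every outcome, so none can act first.

**3.2. The classification.** The following is our main result.

**Theorem 3.1.** *Let $\mathcal M$ extend independence; for instance, let $\mathcal M$ be any CSI model. The following are equivalent:*

1. *$\mathcal M$ has a rational MLE.*
2. *$\mathcal M=\mathcal M(\mathcal S)$ for a consistent system $\mathcal S$ on $\mathcal R$.*
3. *There is a prior with support $\mathcal M$ whose posterior mean agrees with a rational function of the counts wherever that function is defined.*

*In this case there is a unique integer-valued function $a_{\mathcal M}$ on events such that*
$$\varphi_x(u)=\prod_{S\ni x}u(S)^{a_{\mathcal M}(S)}.\tag{2}$$
*A system $\mathcal S$ is consistent with model $\mathcal M$ if and only if $a_{\mathcal S}=a_{\mathcal M}$, and some such system is reduced.*

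The main implication, from rationality to mechanisms, has two parts. The first examines the poles of identity (1) along the product distributions. We regard the entries of $q_1,\dots,q_p$ as indeterminates.

**Lemma 3.2.** *If $h_1,\dots,h_m\in\mathbb R^{\mathcal R}$ are nonzero and pairwise non-proportional, then the matrix-valued rational functions $h_jh_j^T/\langle h_j,q_1\otimes\cdots\otimes q_p\rangle$ are linearly independent.*

**Proposition 3.3.** *If $\mathcal M$ extends independence and has a rational MLE, then the MLE has the form (2) for a unique $a_{\mathcal M}$, and $\sum_Sa_{\mathcal M}(S)1_S=0$.*

The second part does not use the product structure of $\mathcal R$. Let $a$ be an integer-valued function on the nonempty subsets of a finite set $\Omega$. Call $a$ *normalizable* if $\sum_Sa(S)1_S=0$ and there are constants $\lambda_x>0$ with
$$\sum_{x\in\Omega}\lambda_x\prod_{S\ni x}u(S)^{a(S)}=1\qquad\text{for all positive }u.$$

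**Proposition 3.4.** *Every normalizable function equals $a_{\mathcal S}$ for a reduced system $\mathcal S$.*

**3.3. Scores.** The dimension formula and the Bayesian Dirichlet score of DAG models [Heckerman et al., 1995] now carry over to every model in the classification. Neither depends on the system chosen to represent the model.

**Corollary 3.5.** *Let $\mathcal M$ extend independence and have a rational MLE. Then $\mathcal M$ is diffeomorphic to a product of open simplices, and $\dim\mathcal M=\sum_Sa_{\mathcal M}(S)$. For every positive table $\alpha$ there is a prior on $\mathcal M$ under which a sequence of observations with counts $u$ has marginal likelihood*
$$\prod_S\left(\frac{\Gamma(\alpha(S)+u(S))}{\Gamma(\alpha(S))}\right)^{a_{\mathcal M}(S)}.$$

## 4. Causal orderings

**4.1. Staged trees and CStrees.** A mechanism *separates* an event $Y$ if $Y$ lies in its trigger but in none of its cells. For every system representing $\mathcal M$, the number of mechanisms that separate $Y$ is
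$$r_{\mathcal M}(Y)=-\sum_{S\supseteq Y}a_{\mathcal M}(S).$$

**Theorem 4.1.** *Let $\mathcal M$ extend independence and have a rational MLE. Then $\mathcal M$ is a staged tree model if and only if $r_{\mathcal M}(Y)\ge1$ whenever $|Y|\ge2$. In that case every consistent system with model $\mathcal M$ arises from a staged tree as in Example 3.1.*

**Definition 4.1.** A *generalized CStree* is a staged tree on $\mathcal R$ in which no path meets a stage twice, and whose triggers and cells are all contexts.

CStrees are the generalized CStrees that reveal one variable at a time in a fixed order. In general the order may depend on the context, and one step may reveal several variables.

**Corollary 4.2.** *Let $\mathcal M$ extend independence. Then $\mathcal M$ has an MLE whose coordinates are Laurent monomials in marginal counts if and only if it is the model of a generalized CStree.*

When the relations involve no contexts, the mechanisms reduce to those of a DAG. This extends the criterion of Geiger et al. [2006] for undirected graphs.

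**Corollary 4.3.** *A model defined by ordinary conditional independence relations has a rational MLE if and only if it is a DAG model.*

**4.2. CSI models with no causal ordering.** One might expect every CSI model with a rational MLE to be a staged tree model. We show that the full generality of Definition 3.1 is needed.

Let $\mathcal Q$ partition the state space of $Z=(Z_1,\dots,Z_n)$ into contexts. Add binary variables $W$ and $U$, and let $\mathcal J_{\mathcal Q}$ consist of the CSI relations
$$
\begin{aligned}
&W\perp\!\!\!\perp Z\mid U=1,\\
&W\perp\!\!\!\perp U\mid Z\in Q&&(Q\in\mathcal Q),\\
&Z_k\perp\!\!\!\perp (Z_1,\dots,Z_{k-1})\mid W=1,\ U=0&&(2\le k\le n).
\end{aligned}
$$
Call $\mathcal Q$ a *decision tree partition* if it is obtained from the whole space by repeatedly splitting one part according to one coordinate.

**Theorem 4.4.** *The model $\mathcal M(\mathcal J_{\mathcal Q})$ has a rational MLE. In the context $W=U=0$, the law of the member of $\mathcal Q$ containing $Z$ ranges exactly over the model of the system defined by $\mathcal Q$. If $\mathcal M(\mathcal J_{\mathcal Q})$ is a staged tree model, then $\mathcal Q$ is a decision tree partition.*

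**Example 4.1.** No coordinate is fixed by all members of $\mathcal Q_0$. Hence $\mathcal M(\mathcal J_{\mathcal Q_0})$ is a CSI model on five binary variables that has a rational MLE and is not a staged tree model. In the context $W=U=0$, which mechanism governs $Z_1$ depends on $(Z_2,Z_3)$, and the same holds cyclically.

**Remark 4.1.** For binary $Z_k$, the partitions $\mathcal Q$ are counted by the cubical Bell numbers of [Duarte and Solus, 2021, Section 3.5]. Perfect matchings of the cube already give at least $(n/e)^{2^{n-1}}$ of them; see [Alon et al., 2025]. The number $t_n$ of decision tree partitions satisfies $t_n\le1+nt_{n-1}^2$, so $\log t_n=O(2^n)$. Thus the proportion of partitions for which Theorem 4.4 produces a staged tree model tends to zero.

## 5. Interventional models

An *interventional model* with regimes $0,\dots,K$, where $K\ge1$, is a relatively closed set of tuples $(f^{(0)},\dots,f^{(K)})$ of positive distributions on $\mathcal R$. Its log-likelihood is $\sum_k\langle u^{(k)},\log f^{(k)}\rangle$.

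We assume that the model contains $(q,\dots,q)$ for every positive product distribution $q$. This holds for every model defined by CSI relations within regimes and equalities of corresponding conditional distributions across regimes. In particular, it holds for interventional CStrees with arbitrary targets.

**Theorem 5.1.** *Such a model has a rational MLE if and only if there is a system $\mathcal S$ on $\{0,\dots,K\}\times\mathcal R$ with the following properties:*

1. *Every choice has exactly one solution in each regime.*
2. *The model consists of the tuples given by $f^{(k)}(x)=\Psi_{(k,x)}(\theta)$ for $\theta\in\Theta$.*

Thus all regimes draw on one collection of independent mechanisms. A regime determines only when each mechanism is triggered and which outcomes its cells contain.

## 6. Discussion

For DAGs and CStrees, independent mechanisms are a modeling assumption and closed-form inference is a consequence. Theorem 3.1 shows that the two are equivalent for all context-specific independence models. Acyclicity is a separate property. It follows when the estimator is a monomial in marginal counts, and it can fail otherwise.

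Two problems remain. The first is to decide efficiently, from a list of CSI relations, whether the MLE is rational. The second is to design a search over consistent systems. Corollary 3.5 supplies the scores for such a search, and Example 4.1 shows that it would reach CSI models that no staged tree represents.

## Appendix A. Proofs omitted from the main text

**A.1. Proof of Lemma 2.1.** The function $\ell(u)=\max_{f\in\mathcal M}\langle u,\log f\rangle$ is finite and convex on the positive orthant. For each maximizer $f$, the vector $\log f$ is a subgradient at $u$. Subgradients are locally bounded, so $\log\varphi$ is bounded on compact subsets of the orthant, wherever $\varphi$ is regular. By continuity, $\varphi(u)$ is a maximizer at every positive regular point. At these points $\ell=\langle u,\log\varphi\rangle$ is smooth and $\nabla\ell=\log\varphi$.

It follows that $\varphi$ is homogeneous of degree zero and that $\partial_y\log\varphi_x=\partial_x\log\varphi_y$. Let $g$ be an irreducible complex polynomial occurring in $\varphi_x$ with exponent $h(x)$, where $h\ne0$. Comparing poles shows that $g$ divides $h(x)\partial_yg-h(y)\partial_xg$. This polynomial has smaller degree, so it vanishes. Thus $g$ is a polynomial in $\langle h,u\rangle$. Being homogeneous and irreducible, it is a multiple of $\langle h,u\rangle$. This proves the formula, and homogeneity gives $\sum_jh_j=0$.

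Boundedness of $\log\varphi$ shows that no hyperplane $\langle h_j,u\rangle=0$ meets the orthant. So $\ell$ is smooth everywhere and the maximizer is unique. Gibbs' inequality gives $\varphi(f)=f$ on $\mathcal M$. ∎

**A.2. Proof of Lemma 3.2.** Factors of a multihomogeneous polynomial are multihomogeneous. The irreducible factors of $\langle h,q\rangle$ therefore correspond to a decomposition $h=g_1\otimes\cdots\otimes g_t$ over a partition of $[p]$. Each $g_s$ is proportional to a slice of $h$, so it may be taken real.

We use induction on $p$. For $p=0$ there is only one nonzero vector up to scaling, and the claim is clear. For $p>0$, consider a combination with coefficients $\gamma_j$, where $\gamma_1\neq0$. Let $\langle g,q_B\rangle$ be an irreducible factor of $\langle h_1,q\rangle$, where $q_B=\bigotimes_{i\in B}q_i$. Collecting the terms with this factor gives
$$\sum_j\gamma_j\frac{h_jh_j^T}{\langle h_j,q\rangle}=\frac{gg^T}{\langle g,q_B\rangle}\otimes N+H_0,\qquad N=\sum_{j:\,h_j=g\otimes h_j'}\gamma_j\frac{h_j'h_j'^{\,T}}{\langle h_j',q_{[p]\setminus B}\rangle}.\tag{3}$$
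Here $H_0$ has no pole along $\langle g,q_B\rangle=0$. The $h_j'$ are pairwise non-proportional, so $N\ne0$ by induction. Since $N$ does not involve $q_B$, the combination has a pole and is nonzero. ∎

**A.3. Proof of Proposition 3.3.** Identity (1) holds at all positive product distributions. Both sides are homogeneous of degree $-1$, so it holds as an identity of rational functions in $q_1,\dots,q_p$.

Let $\langle g,q_B\rangle$ be an irreducible factor of some $\langle h_j,q\rangle$, and write $H(q)$ as in (3), with all $\gamma_j=1$. Multiply (1) by $\langle g,q_B\rangle^2$ and restrict to the irreducible hypersurface $\langle g,q_B\rangle=0$. One term survives, and we obtain
$$\langle g^2,q_B\rangle\; gg^T\otimes\bigl(N\,D_{q_{[p]\setminus B}}\,N\bigr)=0$$
on that hypersurface, where $g^2$ is the entrywise square.

By Lemma 3.2, $N\neq0$. At a general positive point it is a nonzero real symmetric matrix, so the matrix in parentheses is nonzero. That matrix does not involve $q_B$. Hence $\langle g,q_B\rangle$ divides $\langle g^2,q_B\rangle$. The degrees agree, so $g^2$ is a multiple of $g$. Thus all nonzero entries of $g$ are equal.

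Every $h_j$ is a tensor product of such vectors, so it is an integer multiple of some $1_S$. This gives (2) up to a constant factor in each coordinate. Letting $q$ tend to the point mass at $x$ in $\varphi_x(q)=q_x$ shows that the constant is $1$. Uniqueness follows from unique factorization, and the last assertion is $\sum_jh_j=0$. ∎

**A.4. Proof of Proposition 3.4.** We use induction on $\|a\|=\sum_S|a(S)|$, for all $\Omega$ at once. For $a=0$ take the empty system. Otherwise put
$$\varphi_x(u)=\lambda_x\prod_{S\ni x}u(S)^{a(S)},\qquad H(u)=\sum_Sa(S)\frac{1_S1_S^T}{u(S)},\qquad\rho_S(u)=\frac{\langle1_S,\varphi(u)\rangle}{u(S)}.$$
Divide the support of $a$ into *classes*, placing two events in the same class when their functions $\rho_S$ coincide. Let $\rho_i$ be the function of class $i$, and let $a_i$ be the restriction of $a$ to that class. Fix a positive $u^0$ at which the values $\rho_i(u^0)$ are distinct. Steps 1 and 2 below are a direct version, for this setting, of the decomposition of dual defective toric varieties in [Furukawa and Ito, 2021].

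*Step 1: each class satisfies $\sum_Sa_i(S)1_S=0$.* The Jacobian of $\log\varphi$ is the symmetric matrix $H$. Differentiating $\sum_x\varphi_x=1$ gives $H(u)\varphi(u)=0$. So $\varphi$ is constant along the integral curves of the vector field $\varphi$, and these curves are straight lines. For small $s$ we obtain $\varphi(u^0+s\varphi(u^0))=\varphi(u^0)$, that is,
$$\prod_{S\ni x}\bigl(1+s\rho_S(u^0)\bigr)^{a(S)}=1\qquad\text{for every }x.$$
This is an identity of rational functions of $s$. The order at $s=-1/\rho_i(u^0)$ gives $\sum_{S\ni x}a_i(S)=0$.

*Step 2: the case of several classes.* Let $V_i$ be the span of the indicators in class $i$, and put $V_i^0=\{g\in V_i:\langle g,u^0\rangle=0\}$. For $g\in V_i$ we have
$$\langle g,\varphi(u)\rangle=\rho_i(u)\langle g,u\rangle.$$
For $g\in V_i^0$, taking gradients at $u^0$ gives
$$H(u^0)\,D_{\varphi(u^0)}\,g=\rho_i(u^0)\,g.$$
The spaces $V_i^0$ thus lie in distinct eigenspaces of one matrix, so their sum is direct.

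Choose a basis of $V_i$ from the indicators in class $i$, and let $1_{S_i}$ be one of its members. Let $\pi_i(u)$ list the ratios $u(S)/u(S_i)$ for the other members. The gradients of these ratios at $u^0$ form a basis of $V_i^0$. Hence $u\mapsto(\pi_i(u))_i$ is a submersion at $u^0$.

By Step 1, the factor $m_{i,x}(u)=\prod_{S\ni x}u(S)^{a_i(S)}$ depends only on $\pi_i(u)$. For $u$ near $u^0$, the submersion provides a positive $u'$ with $\pi_i(u')=\pi_i(u)$ and $\pi_j(u')=\pi_j(u^0)$ for all $j\ne i$. Evaluating $\sum_x\varphi_x$ at $u'$ gives
$$\sum_x\Bigl(\lambda_x\prod_{j\ne i}m_{j,x}(u^0)\Bigr)m_{i,x}(u)=1.$$
By rationality this holds for all positive $u$. So each $a_i$ is normalizable and, by induction, comes from a reduced system. The classes are disjoint, so the union of these systems is reduced, and it represents $a$.

From now on there is a single class, with function $\rho$ and span $V$.

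*Step 3: some $F$ in the support has the following property.*
$$\text{Every }g\in V\text{ that vanishes outside }F\text{ is a multiple of }1_F.\tag{4}$$
Let $A$ be the linear map $u\mapsto(u(S))_{a(S)\ne0}$ and let $L$ be its image. Write $\varphi=\bar\varphi\circ A$, where $\bar\varphi$ is the evident Laurent monomial map. The vectors $A\bar\varphi(y)$ and $y$ are proportional for $y$ in the open subset $A(\mathbb R^\Omega_{>0})$ of $L$. By rationality they are proportional for every $y\in L$ with positive coordinates. For such $y$ the vector $\bar\varphi(y)$ is positive, so $y\in A(\mathbb R^\Omega_{>0})$. Taking closures gives
$$A(\mathbb R^\Omega_{\ge0})=\{y\in L:y\ge0\}.$$

This cone is full-dimensional in $L$. The right-hand description shows that it has a facet of the form $y_F=0$. The left-hand description shows that this facet is generated by the columns of $A$ indexed by $x\notin F$. These columns therefore span the hyperplane $y_F=0$ of $L$. The elements of $V$ are the linear functionals on $L$, evaluated on the columns, so (4) follows.

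*Step 4: the support contains a mechanism.* By (4), no other event of the support is contained in $F$. Such other events exist because $\sum_Sa(S)1_S=0$. In particular $\Omega'=\Omega\setminus F$ is nonempty.

Let $u$ tend to zero on $F$ while it stays fixed and positive on $\Omega'$. All counts $u(S)$ in the support, except $u(F)$, have positive limits. Since $\varphi_x\le1$, we must have $a(F)>0$, and then $\varphi_x\to0$ for $x\in F$. The limiting identity shows that
$$a'=\sum_{S\ne F,\ a(S)\neq 0}a(S)\,\delta_{S\setminus F}$$
is normalizable on $\Omega'$. As $\|a'\|<\|a\|$, it comes from a reduced system.

List each $S\ne F$ a total of $|a(S)|$ times, with the sign of $a(S)$. Pair off entries of opposite sign that agree on $\Omega'$, for as long as possible. The remaining entries restrict to the triggers and cells of the reduced system for $a'$. The list is thereby divided into groups. Each group has one negative entry $E$ and positive entries $F_1,\dots,F_t$, where $t\ge1$, and $1_E=\sum_s1_{F_s}$ holds on $\Omega'$. By (4), each group satisfies
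$$1_E-\sum_s1_{F_s}=\mu\,1_F$$
on $\Omega$, for an integer $\mu\le1$.

Summing over all groups shows that the numbers $\mu$ add up to $a(F)>0$. So some group has $\mu=1$. For that group, $F,F_1,\dots,F_t$ partition $E$. We have found a mechanism $\sigma$ such that $a$ is negative on its trigger and positive on its cells.

*Step 5: the mechanism can be removed.* Put $b=a-a_\sigma$ and $\psi_x(u)=\lambda_x\prod_{S\ni x}u(S)^{b(S)}$. Outside $E$ we have $\psi_x=\varphi_x$. For each of the $t+1$ cells $G$,
$$\sum_{x\in G}\psi_x=\frac{u(E)}{u(G)}\sum_{x\in G}\varphi_x=\rho(u)\,u(E)=\sum_{x\in E}\varphi_x.$$
Dividing $\lambda_x$ by $t+1$ for $x\in E$ therefore shows that $b$ is normalizable. Since $\|b\|<\|a\|$, it comes from a reduced system. Adding $\sigma$ gives a system for $a$. Its triggers have $a<0$ and its cells have $a>0$, so it is reduced. ∎

**A.5. Proof of Theorem 3.1 and Corollary 3.5.**

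*Condition 2 implies conditions 1 and 3.* For a consistent system the log-likelihood is
$$\sum_\sigma\sum_{F\in\mathcal P_\sigma}u(F)\log\theta_\sigma(F).$$
Its unique maximizer is $\hat\theta_\sigma(F)=u(F)/u(E_\sigma)$. So the MLE is $\Psi\circ\hat\theta$, which has the form (2) with $a_{\mathcal M}=a_{\mathcal S}$. By Gibbs' inequality $\hat\theta(\Psi(\theta))=\theta$. Thus $\Psi$ is a diffeomorphism onto the model, and
$$\dim\Theta=\sum_\sigma(|\mathcal P_\sigma|-1)=\sum_Sa_{\mathcal S}(S).$$

Give the $\theta_\sigma$ independent Dirichlet priors with parameters $(\alpha(F))_{F\in\mathcal P_\sigma}$. The Dirichlet integral gives the marginal likelihood in Corollary 3.5. The posterior mean of $\Psi(\theta)$ is $\varphi(\alpha+u)$, which is rational in $u$.

*Condition 1 implies condition 2.* By Propositions 3.3 and 3.4, there is a reduced system with $a_{\mathcal S}=a_{\mathcal M}$. Let $\mathcal S$ be any system satisfying this equality. Then $\varphi=\Psi\circ\hat\theta$.

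At $f\in\mathcal M$ the Jacobian $D_fH(f)$ of $\varphi$ is idempotent by (1). Its rank therefore equals its trace, which is
$$\sum_Sa_{\mathcal M}(S)\frac{1_S^TD_f1_S}{f(S)}=\sum_Sa_{\mathcal S}(S)=\dim\Theta.$$
So $\hat\theta$ is a submersion at $f$, and its image contains an open subset of $\Theta$. The polynomial $\sum_x\Psi_x$ equals $1$ there, and hence on all of $\Theta$. Thus $\mathcal S$ is consistent. The models $\mathcal M(\mathcal S)$ and $\mathcal M$ have the same MLE, and each is the image of its MLE. They are therefore equal.

*Condition 3 implies condition 1.* Let $\beta$ be the rational function giving the posterior mean. It is bounded on integer tables. Comparing top-degree terms gives a rational map $\varphi$, homogeneous of degree zero, with $\beta(nu)\to\varphi(u)$ for all positive integer $u$ outside a homogeneous hypersurface.

Let $B(u)$ be the compact set of likelihood maximizers in $\mathcal M$. Because the prior has full support, the posterior at $nu$ concentrates on $B(u)$ as $n\to\infty$. So $\varphi(u)$ lies in the convex hull of $B(u)$ for a dense set of rational $u$.

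The map $B$ is upper semicontinuous. It is a singleton wherever the convex function $\ell$ of A.1 is differentiable, which is almost everywhere. At each such point where $\varphi$ is regular, passing to the limit shows that $\varphi(u)$ is the maximizer. These points are dense. ∎

**A.6. Proof of Theorem 4.1.** Suppose $\mathcal M$ is the model of a staged tree. If a path met a stage twice, then the path to some leaf would use two different labels of that stage. This leaf would have probability at most $1/4$ throughout $\mathcal M$. That is impossible, since product distributions approach every point mass. So Example 3.1 applies. If $|Y|\ge2$, the stage of the last vertex common to the paths to all $x\in Y$ separates $Y$. Hence $r_{\mathcal M}(Y)\geq1$.

Conversely, assume the inequalities and let $\mathcal S$ represent $\mathcal M$. We build a tree whose vertices are events, with root $\mathcal R$. At a vertex $Y$ with $|Y|\ge2$, choose a mechanism $\sigma$ that separates $Y$. Give $Y$ the children $Y\cap F$ for $F\in\mathcal P_\sigma$, with edge labels $(\sigma,F)$.

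We claim that if a choice agrees with the labels on the path to $Y$, then its solution lies in $Y$. This is clear at the root. Assume it for $Y$. The mechanism $\sigma$ does not occur earlier on the path, because $Y$ lies in a cell of every earlier mechanism. So we may also prescribe $z_\sigma=F$ for any cell $F$. The solution then lies in $Y\subseteq E_\sigma$, and hence in $Y\cap F$. This proves the claim and shows that all children are nonempty. The construction ends at the singletons.

If $x\in E_\tau$, then $\tau$ occurs on the path to $\{x\}$. Otherwise we could agree with the labels of that path and prescribe a cell $z_\tau$ not containing $x$, contradicting the claim. So the stages of the tree define exactly the system $\mathcal S$. ∎

**A.7. Proof of Corollary 4.2.** For a generalized CStree, formula (2) involves only contexts.

Conversely, suppose the MLE is a monomial in marginal counts. By unique factorization, $a_{\mathcal M}$ is supported on contexts. A reduced system for $\mathcal M$ therefore has only contexts as triggers and cells.

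Let $|Y|\ge2$ and let $S$ be the smallest context containing $Y$. Choose $x,y\in S$ that differ in every coordinate not fixed by $S$. A context contains $Y$ if and only if it contains $\{x,y\}$, so $r_{\mathcal M}(Y)=r_{\mathcal M}(\{x,y\})$. If no mechanism separated $\{x,y\}$, then every mechanism triggered by both outcomes would place them in the same cell. Some choice would then be solved by both, contradicting consistency. So $r_{\mathcal M}(Y)\ge1$, and Theorem 4.1 gives the required tree. ∎

**A.8. Proof of Corollary 4.3.** DAG models are CStree models, so they have rational MLEs. Conversely, let $\mathcal M=\mathcal M(\mathcal J)$ have a rational MLE, and fix a positive product distribution $q$.

By (1), $\Pi=H(q)D_q$ is an orthogonal projection in $L^2(q)$. Since $\varphi$ retracts onto $\mathcal M$, the image of $\Pi$ is the set of scores $\frac{d}{dt}\log f_t|_{t=0}$ of smooth curves in $\mathcal M$ with $f_0=q$.

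Write $L^2(q)=\bigoplus_{T\subseteq[p]}\mathcal H_T$, where $\mathcal H_T$ is spanned by the products $\prod_{i\in T}g_i(x_i)$ of functions with mean zero. Call $T\neq\emptyset$ *allowed* if there is no relation $X_A\perp\!\!\!\perp X_B\mid X_C$ in $\mathcal J$ such that $T\subseteq A\cup B\cup C$ and $T$ meets both $A$ and $B$.

If $T$ is allowed and $g\in\mathcal H_T$, then $q(1+tg)\in\mathcal M$ for small $t$. Indeed, for each relation, either the marginal on $A\cup B\cup C$ is unchanged, or the perturbation involves only $A\cup C$ or only $B\cup C$.

In the other direction, write $\mathbb E_C$ for conditional expectation given $X_C$ under $q$. Differentiating a relation shows that every score is annihilated by
$$\mathbb E_{A\cup B\cup C}+\mathbb E_C-\mathbb E_{A\cup C}-\mathbb E_{B\cup C}.$$
This operator projects onto the spaces $\mathcal H_T$ that the relation excludes. So $\Pi$ projects onto the sum of the allowed $\mathcal H_T$.

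Define $w$ by Möbius inversion so that $\sum_{C\supseteq T}w(C)$ is $1$ for allowed $T$ and $0$ otherwise. Then $\Pi=\sum_Cw(C)\mathbb E_C$ for every $q$. By Lemma 3.2, $a_{\mathcal M}$ is supported on contexts and $a_{\mathcal M}(\{X_C=x_C\})=w(C)$.

By Corollary 4.2, $\mathcal M$ comes from a generalized CStree. Along one root-to-leaf path, let the successive triggers and cells fix the variable sets $C_t\subsetneq C_t'$. Then $w=\sum_t(\delta_{C_t'}-\delta_{C_t})$. All singletons are allowed, so the blocks $C_t'\setminus C_t$ partition $[p]$. Each trigger contains the intersection of the earlier cells, so $C_t\subseteq\bigcup_{s<t}C_s'$. By induction, $C_t$ lies in the union of the earlier blocks.

Order each block, and give each of its variables the parents $C_t$ together with its predecessors in the block. This defines a DAG whose MLE telescopes to (2). The DAG model and $\mathcal M$ are therefore equal. ∎

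**A.9. Proof of Theorem 4.4.** Let $Q(z)$ be the member of $\mathcal Q$ containing $z$. By the first relation, the law of $W$ given $U=1$ and $Z$ is a constant $\omega$. By the second family, $\omega$ is also its law given $U=0$ and $Q(Z)$. So $W$ is independent of $(U,Q(Z))$. In particular, $Q(Z)$ has the same law in the contexts $(W,U)=(0,0)$ and $(1,0)$. By the third family, $Z$ has a product law in the latter context. Thus
$$
\begin{aligned}
f(W=w,U=1,z)&=\omega_w\,\nu_1\,\gamma(z),\\
f(W=1,U=0,z)&=\omega_1\,\nu_0\prod_k\theta_k(z_k),\\
f(W=0,U=0,z)&=\omega_0\,\nu_0\;\eta_{Q(z)}(z)\prod_{k\text{ fixed by }Q(z)}\theta_k(z_k),
\end{aligned}
$$
where $\omega,\nu,\gamma,\theta_k$ are positive distributions and $\eta_Q$ is a positive distribution on $Q$. Conversely, any such parameters define a distribution that satisfies $\mathcal J_{\mathcal Q}$.

This is the parametrization $\Psi$ of a system with one mechanism for each of $\omega,\nu,\gamma,\theta_k$, and one for each $\eta_Q$ with $|Q|\ge2$. The trigger of $\theta_k$ is
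$$\{W=1,U=0\}\cup\{W=U=0,\ Q(Z)\text{ fixes }k\}.$$
The probabilities sum to one, so the system is consistent and the MLE is rational. Summing the third line over $z\in Q$ proves the second assertion.

Suppose the model is a staged tree model. Let $Y$ be a context for $Z$ that is a union of at least two members of $\mathcal Q$. By Theorem 4.1, some mechanism separates the event $\{W=U=0,\ Z\in Y\}$. This event lies in a cell of $\omega$ and in a cell of $\nu$. It is not contained in the trigger of $\gamma$ or of any $\eta_Q$. So it is separated by some $\theta_k$.

Then $k$ is free in $Y$ and fixed by every member of $\mathcal Q$ inside $Y$. Splitting $Y$ by $k$ gives contexts that are again unions of members. Starting from the whole space and repeating shows that $\mathcal Q$ is a decision tree partition. ∎

**A.10. Proof of Theorem 5.1.** If such a system exists, the likelihood factorizes as in A.5 and the MLE is rational.

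Conversely, let $(\varphi^{(k)})_k$ be a rational MLE. Treat the regime as a new variable with an arbitrary positive marginal distribution. The resulting joint model $\widetilde{\mathcal M}$ extends independence. Its MLE is $\varphi^{(k)}_x$ multiplied by the empirical frequency of regime $k$.

Let $\sigma_0$ be the mechanism that partitions the whole space by regime, and put $b=a_{\widetilde{\mathcal M}}-a_{\sigma_0}$. Then
$$\varphi^{(k)}_x(u)=\prod_{S\ni(k,x)}u(S)^{b(S)}.$$
So $b$ is normalizable with $\lambda\equiv1/(K+1)$. By Proposition 3.4, $b=a_{\mathcal S}$ for a system $\mathcal S$. By Theorem 3.1, adding $\sigma_0$ to $\mathcal S$ gives a consistent system with model $\widetilde{\mathcal M}$. Fixing the choice of $\sigma_0$ gives property 1, and conditioning on the regime gives property 2. ∎

## References

Y. Alexandr, E. Duarte, and J. Vill. Decomposable context-specific models. arXiv:2210.11521, 2022.

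N. Alon, J. Balogh, and V. N. Potapov. Partitioning the hypercube into smaller subcubes. *Illinois J. Math.*, 69, 2025.

C. Améndola, V. D. Nguyen, and J. Oldekop. One-dimensional discrete models of maximum likelihood degree one. arXiv:2507.18686, 2025.

Ä. Baumeler and S. Wolf. The space of logically consistent classical processes without causal order. *New J. Phys.*, 18:013036, 2016.

J. I. Coons and S. Sullivant. Quasi-independence models with rational maximum likelihood estimator. *J. Symbolic Comput.*, 104:917–941, 2021.

E. Duarte and L. Solus. Representation of context-specific causal models with observational and interventional data. arXiv:2101.09271, 2021. Numbering follows the version of January 2022.

E. Duarte, O. Marigliano, and B. Sturmfels. Discrete statistical models with rational maximum likelihood estimator. *Bernoulli*, 27(1):135–154, 2021.

K. Furukawa and A. Ito. A combinatorial description of dual defects of toric varieties. *Commun. Contemp. Math.*, 23(1), 2021.

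D. Geiger, C. Meek, and B. Sturmfels. On the toric algebra of graphical models. *Ann. Statist.*, 34(3):1463–1492, 2006.

D. Heckerman, D. Geiger, and D. M. Chickering. Learning Bayesian networks: the combination of knowledge and statistical data. *Mach. Learn.*, 20:197–243, 1995.

J. Huh. Varieties with maximum likelihood degree one. *J. Algebr. Stat.*, 5(1):1–17, 2014.

M. M. Kapranov. A characterization of A-discriminantal hypersurfaces in terms of the logarithmic Gauss map. *Math. Ann.*, 290:277–285, 1991.

J. Pensar, H. Nyman, T. Koski, and J. Corander. Labeled directed acyclic graphs: a generalization of context-specific independence in directed graphical models. *Data Min. Knowl. Discov.*, 29:503–533, 2015.

J. Q. Smith and P. E. Anderson. Conditional independence and chain event graphs. *Artificial Intelligence*, 172(1):42–68, 2008.
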